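\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\aconv}{aconv}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tB}{\widetilde{\mathcal{B}}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Exact Depth Saturation in Univariate Neural Variation Spaces:\\ Two Hidden Layers Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
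\maketitle

\begin{abstract}
We determine the unit balls $\cB_L$ of the deep univariate ReLU variation spaces at every depth $L\geq 3$. Nakhleh and Nowak proved that $\cB_2\subset\cB_L\subset 2\cB_2$ and conjectured that $\cB_3=\cB_4=\cB_5=\cdots$. We prove this conjecture. The common ball is the closed absolutely convex hull of an explicit family of ramps, each computed by three neurons, and its extreme points are exactly these ramps and their negatives. This gives a variational formula for the deep norm and reduces norm-penalized data fitting, at any depth and width, to one $\ell^1$-penalized problem of quadratic size. We also identify all intervals and all bounds on the first-layer weights and biases for which saturation occurs at depth three. For the Leaky ReLU with slope $\alpha$, the balls grow strictly at every depth and converge to the same ReLU ball at the exact order $\alpha^{L/2}$. Finally, among the ten other activations for which saturation was known with depth-dependent constants, we show that the distortion stays bounded for the six monotone ones and grows exponentially for the other four.
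\end{abstract}

\section{Introduction}

How much does one more layer enlarge the set of functions that a neural network can compute? If the width is unrestricted, this question needs a bound on the weights, and a natural choice is the \textit{path norm} (\cite{neyshabur2015}). The depth-$L$ networks of path norm at most one, together with their limits, form the unit ball $\cB_L$ of a Banach space $\cV_L$. These spaces were studied for the ReLU by \cite{e2020}. \cite{nakhleh2026} extended them to general activations and called them \textit{deep neural variation spaces}.

With two or more inputs, the second hidden layer already produces new functions and better approximation rates (\cite{ongie2020,maiale2026}). With one input, \citet[Theorem 4.3]{nakhleh2026} proved a \textit{depth saturation} theorem: on $[-1,1]$, with first-layer weights and biases in $[-1,1]$,
\begin{align}\label{eq:old}
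\cB_2\subset\cB_L\subset2\cB_2\qquad\text{for all }L\geq2.
\end{align}
They showed that the constant $2$ is optimal, so dilations of the shallow ball cannot locate the deep balls more precisely. The inclusions \eqref{eq:old} leave open whether each new layer continues to lower the norm of some function. \citet[Section 5.1]{nakhleh2026} conjectured that this stops at depth three, and they suggested looking for a variational description of $\cB_3$.

Several earlier results are close to this question. Shallow univariate representation costs are described by the total variation of the second derivative, with a weight when biases are penalized (\cite{savarese2019,boursier2023}). \cite{huster2018} observed that the variation of the slope, with boundary terms added, does not increase under the ReLU; see also \cite{neumayer2023}, and \cite{bourdaud2006} for composition in spaces of this kind. The proof of \eqref{eq:old} uses a similar functional. These functionals give upper bounds on the deep classes without identifying them. \cite{ergen2021} and \cite{zeger2024} reduce the training of certain deep architectures on one-dimensional data to convex programs. In the latter work, biases are not penalized, and the dictionary stops growing at depth three for narrow parallel ReLU networks but grows when the inner layer is widened. In $\cB_L$, by contrast, every layer has arbitrary width and biases contribute to the norm.

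We prove the conjecture by finding the ball itself, and then examine how far saturation extends. The paper makes the following contributions.

\begin{enumerate}
\item \textbf{Exact saturation at depth three.} For every $L\geq3$, the ball $\cB_L$ is the closed absolutely convex hull of an explicit two-parameter family of ramps and their reflections (Theorem~\ref{th:main}). Hence $\|\cdot\|_{\cV_L}=\|\cdot\|_{\cV_3}$. The inclusions \eqref{eq:old} are an immediate consequence.

\item \textbf{Structure of the deep ball.} We find all of its extreme points and give a variational formula for its norm. We deduce a representer theorem with hidden widths at most $N+2$ for $N$ data points, in place of the general bound $N^{L-\ell}$ at layer $\ell$, and a stronger frequency bound for multivariate networks along lines.

\item \textbf{The role of the first layer.} On an interval $\Omega$, with $|w|\leq W$ and $|b|\leq C$ in the first layer, $\cB_3=\cB_4$ holds if and only if neither of $\pm C/W$ is an interior point of $\Omega$ (Theorem~\ref{th:boxes}).

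\item \textbf{Other activations.} The Leaky ReLU balls never stabilize, and we find the exact order of their convergence to the ReLU ball (Theorem~\ref{th:leaky}). For each of the ten activations in \citet[Remark 4.5]{nakhleh2026}, we decide whether saturation holds with distortion independent of depth (Theorem~\ref{th:activations}).
\end{enumerate}

\section{Univariate variation spaces and the ramp dictionary}

\subsection{Definition of the classes $\cB_L$}

We use the notation of \cite{nakhleh2026}. Unless stated otherwise, the domain is $\Omega=[-1,1]$ and closures are taken in the uniform norm. We write $f_+:=\max\{f,0\}$, and $\aconv(\mathcal S)$ for the set of finite sums $\sum_kc_kf_k$ with $f_k\in\mathcal S$ and $\sum_k|c_k|\leq1$. The ReLU classes are
\begin{align}\label{eq:classes}
\cB_1:=\{x\mapsto wx+b:\ |w|\leq1,\ |b|\leq1\},\qquad
\cB_L:=\overline{\aconv}\{f_+:f\in\cB_{L-1}\},
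\end{align}
and $\|f\|_{\cV_L}:=\inf\{c>0:f\in c\cB_L\}$. Depth $L$ thus means $L-1$ hidden layers. The same recursion without closures defines the finite-width classes $\tB_L$. Since $f\mapsto f_+$ is continuous, $\cB_L$ is the closure of $\tB_L$. Every function in $\cB_L$ is $1$-Lipschitz and bounded by $2$, so $\cB_L$ is compact.

Distributional derivatives on $(-1,1)$ are denoted by $Df$ and $D^2f$. Their total variation norms are convex and lower semicontinuous under uniform convergence. In particular, $\|D^2f\|_{\TV}\leq1$ on $\cB_2$. Throughout, we set
\begin{align}
u(x):=1+x,\qquad v(x):=1-x,\qquad h_a(x):=(x-a)_+ .
\end{align}
We have $wx+b=\frac{b+w}{2}u+\frac{b-w}{2}v$, and the absolute values of these two coefficients sum to $\max\{|w|,|b|\}$. Therefore $\cB_1=\aconv\{u,v\}$.

\subsection{Ramps}

For $-1\leq a<b\leq1$, define the \textit{ramps} with \textit{knots} $a$ and $b$ by
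\begin{align}\label{eq:ramps}
R_{a,b}(x):=(x-a)_+-\frac{1+a}{1+b}\,(x-b)_+,\qquad
S_{a,b}(x):=(b-x)_+-\frac{1-b}{1-a}\,(a-x)_+ .
\end{align}
They are mirror images: $S_{a,b}(x)=R_{-b,-a}(-x)$. With $\kappa:=u(a)/u(b)\in[0,1)$,
\begin{align}\label{eq:pieces}
R_{a,b}(x)=\begin{cases}0,&-1\leq x\leq a,\\ x-a,&a\leq x\leq b,\\ (1-\kappa)u(x),&b\leq x\leq1.\end{cases}
\end{align}
So $R_{a,b}$ rises with slope one between its knots and then follows a line through the point $(-1,0)$. Special cases are $R_{a,1}=h_a$, $R_{-1,b}=u$ and $S_{a,1}=v$. Let $\cR$ be the set of all ramps, and put
\begin{align}
\cK_0:=\aconv(\cR),\qquad\cK:=\overline{\cK_0}.
\end{align}

Three neurons compute a ramp:
\begin{align}\label{eq:network}
R_{a,b}(x)=\big((1-\kappa)(1+x)_+-\kappa\,(b-x)_+\big)_+ .
\end{align}
Indeed, the inner function equals $x-a$ for $x\leq b$ and $(1-\kappa)u(x)$ for $x\geq b$. The absolute values of its coefficients sum to one, so $R_{a,b}\in\tB_3$, and by reflection $S_{a,b}\in\tB_3$. Ramps are nonnegative and pass unchanged through further layers. Hence
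\begin{align}\label{eq:easy}
\cB_1\subset\cK_0\subset\tB_L\qquad\text{for all }L\geq3 .
\end{align}

\section{Exact depth saturation of univariate ReLU classes}

To reverse the second inclusion in \eqref{eq:easy}, we show that $\cK_0$ is closed under $f\mapsto f_+$. As in \citet[Lemma 4.2]{nakhleh2026}, we remove the negative intervals of $f$ one at a time. The new ingredient is a pair of lemmas showing that each removal can be carried out on a ramp expansion without increasing the $\ell^1$ norm of the coefficients.

The first lemma handles interior intervals. For $-1\leq y<z\leq1$, let $P_{[y,z]}f$ be the continuous function that agrees with $f$ outside $(y,z)$ and is affine on $[y,z]$. If $f(y)=f(z)=0$, this operation sets $f$ to zero on $[y,z]$. Since $P_{[y,z]}$ is linear, it can be analyzed one ramp at a time.

\begin{lemma}\label{lemma:chord}
If $F$ is a ramp with knots $a,b$, then $P_{[y,z]}F$ is an absolutely convex combination of ramps with knots in $\{a,b,y,z\}\setminus(y,z)$. In particular, $P_{[y,z]}\cK_0\subset\cK_0$.
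\end{lemma}

The proof is in Appendix~\ref{app:chord}. The second lemma handles intervals that reach the boundary.

\begin{lemma}\label{lemma:cut}
If $f\in\cK_0$ and $f(z)=0$ for some $z\in(-1,1)$, then $f\one_{[z,1]}$ and $f\one_{[-1,z]}$ belong to $\cK_0$.
\end{lemma}

The proof, in Appendix~\ref{app:cut}, reduces the claim to functions of the form $\lambda u-S_{a,b}$. Cutting such a function at its zero leaves a sum of two ramps whose coefficients add up to exactly $\lambda+1$. The two lemmas give our main result.

\begin{theorem}\label{th:main}
For every $L\geq3$,
\begin{align}
\tB_L=\cK_0\qquad\text{and}\qquad
\cB_L=\cK=\overline{\aconv}\{R_{a,b},\,S_{a,b}:-1\leq a<b\leq1\}.
\end{align}
Consequently $\cB_3=\cB_4=\cB_5=\cdots$, and $\|f\|_{\cV_L}=\|f\|_{\cV_3}$ for every $f$ and every $L\geq3$.
\end{theorem}

\begin{remark}
By \eqref{eq:ramps}, every ramp lies in $2\cB_2$, so Theorem~\ref{th:main} contains the bound $\cB_L\subset2\cB_2$. For $-1<a<b<1$ we have $\|R_{a,b}\|_{\cV_2}=\|D^2R_{a,b}\|_{\TV}=1+\kappa$, which tends to $2$ as $b\downarrow a$. This recovers the optimality of the constant in \eqref{eq:old} and shows that depth three cannot be replaced by depth two.
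\end{remark}

The proof is in Appendix~\ref{app:main}. The statement about $\tB_L$ involves no limits: every finite network in $\tB_L$ is equal to a finite network in $\tB_3$ whose second-layer neurons have two inputs each.

\subsection{Extreme points and a variational formula}

No ramp can be removed from the description of $\cK_0$.

\begin{proposition}\label{prop:extreme}
For $L\geq3$, the extreme points of $\cB_L$ are exactly the functions $\pm R_{a,b}$ and $\pm S_{a,b}$.
\end{proposition}

The norm can also be read off from the second derivative. If $f\in C[-1,1]$ and $D^2f$ is a finite measure, then $f'$ has one-sided limits at $\pm1$. We extend $D^2f$ to a measure on $[-1,1]$ by
\begin{align}
Tf:=D^2f+\Big(\tfrac12f(-1)+f'(-1^+)\Big)\delta_{-1}+\Big(\tfrac12f(1)-f'(1^-)\Big)\delta_{1}.
\end{align}

\begin{proposition}\label{prop:dual}
Let $L\geq3$. For every such $f$,
\begin{align}\label{eq:dual}
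\|f\|_{\cV_L}=\sup_\phi\int_{[-1,1]}\phi\ d(Tf),
\end{align}
where the supremum is over all $\phi\in C[-1,1]$ satisfying
\begin{align}\label{eq:test}
\Big|\phi(a)-\frac{1+a}{1+b}\,\phi(b)\Big|\leq1,\qquad
\Big|\phi(b)-\frac{1-b}{1-a}\,\phi(a)\Big|\leq1\qquad(-1\leq a<b\leq1).
\end{align}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:structure}. The total variation of $Tf$ is the supremum of the same integral under the one-point constraint $|\phi|\leq1$. The deep norm uses two-point constraints instead, as in Kantorovich--Rubinstein duality, because a deep network can produce two kinks of opposite sign for the price of one.

\subsection{A representer theorem with linear widths}

\citet[Theorem 2.8]{nakhleh2026} show that data fitting over $\cV_L$ on $N$ points has a solution with at most $N^{L-\ell}$ neurons in hidden layer $\ell$. In the present setting, the widths can be taken linear in $N$, and the candidate neurons can be listed before the labels are seen. Given $x_1,\dots,x_N\in[-1,1]$, let $X:=\{-1,x_1,\dots,x_N,1\}$. Let $\cR_X$ be the set of ramps with both knots in $X$; it has at most $(N+1)(N+2)$ elements.

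\begin{theorem}\label{th:representer}
Let $L\geq3$, $\lambda>0$ and $y_1,\dots,y_N\in\R$, and let $\cL\geq0$ be a loss that is lower semicontinuous in its second argument. The two problems
\begin{align}
&\min_{f\in\cV_L}\ \sum_{i=1}^N\cL(y_i,f(x_i))+\lambda\|f\|_{\cV_L},\label{eq:fit}\\
&\min_{c\in\R^{\cR_X}}\ \sum_{i=1}^N\cL\Big(y_i,\sum_{F\in\cR_X}c_FF(x_i)\Big)+\lambda\|c\|_1\label{eq:lasso}
\end{align}
have the same minimum, and every solution $c$ of \eqref{eq:lasso} gives a solution $\sum_Fc_FF$ of \eqref{eq:fit}. Some solution uses at most $N$ ramps. It is a network with at most $N+2$ neurons in the first hidden layer and at most $N$ in each later one.
\end{theorem}

The proof is in Appendix~\ref{app:representer}. It shows that connecting the dots on $X$ never increases the deep norm, a principle familiar from \cite{savarese2019} and \cite{ergen2021}. For the squared loss, \eqref{eq:lasso} is a Lasso problem.

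\subsection{Restrictions of multivariate networks to lines}

Let $\cB_L^{(d)}$ be defined as in \eqref{eq:classes} on the Euclidean unit ball of $\R^d$, with $\|w\|_2\leq1$ and $|b|\leq1$. \citet[Corollary 4.8]{nakhleh2026} show that the restriction $g$ of any $f\in\cB_L^{(d)}$ to a diameter has $\|D^2g\|_{\TV}\leq2$. Their restriction argument now identifies these functions exactly.

\begin{corollary}
Let $L\geq3$ and $\|\xi\|_2=1$. The set of restrictions $g(t)=f(t\xi)$ of functions $f\in\cB_L^{(d)}$ is $\cK$. Each of them satisfies $\|D^2g\|_{\TV}+\frac12\|Dg\|_{\TV}\leq2$.
\end{corollary}

\begin{proof}
Restriction maps $\cB_1^{(d)}$ into $\cB_1$, and its right inverse $g\mapsto g(\xi^\top\cdot)$ maps $\cB_1$ into $\cB_1^{(d)}$. Both maps are linear, continuous, and commute with positive parts. Hence the set of restrictions is $\cB_L=\cK$. For $R_{a,b}$, the left side of the inequality is at most $(1+\kappa)+(1-\kappa)=2$. The bound extends to $\cK$ by reflection, convexity and lower semicontinuity.
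\end{proof}

\subsection{Dependence on the domain and the first layer}

The inclusions \eqref{eq:old} survive a change of domain or of first-layer bounds, with a different constant. Exact saturation is more sensitive to these choices.

\begin{theorem}\label{th:boxes}
Let $\Omega\subset\R$ be a compact interval and let $W,C>0$. Define $\cB_L$ on $\Omega$ by the recursion \eqref{eq:classes}, starting from $\cB_1=\{wx+b:|w|\leq W,\ |b|\leq C\}$. If neither $C/W$ nor $-C/W$ is an interior point of $\Omega$, then $\cB_L=\cB_3$ for all $L\geq3$. Otherwise $\cB_3\subsetneq\cB_4$.
\end{theorem}

The proof is in Appendix~\ref{app:boxes}. The points $\pm C/W$ are where the first-layer cost $\max\{1/W,|a|/C\}$ of the function $x-a$ has a corner. A depth-four network can share one bias between features on both sides of such a point in a way that a depth-three network cannot.

\section{Depth saturation for other activation functions}

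We return to $\Omega=[-1,1]$ and $W=C=1$. For an activation $\sigma$, \cite{nakhleh2026} define
\begin{align}
\sigma_s(t):=\frac{\sigma(st)}{s},\qquad\cB_1^\sigma:=\cB_1,\qquad
\cB_L^\sigma:=\overline{\aconv}\{\sigma_s\circ f:\ s>0,\ f\in\cB_{L-1}^\sigma\}.
\end{align}
Balls without a superscript continue to denote the ReLU classes.

\subsection{The Leaky ReLU}

Let $\tau_\alpha(t):=\max\{t,\alpha t\}$, and write $\cB_L^\alpha$ for the associated classes. These have the same limit as the ReLU classes but do not reach it at any finite depth.

\begin{theorem}\label{th:leaky}
For $0<\alpha<1$, we have $\cB_2^\alpha\subsetneq\cB_3^\alpha\subsetneq\cB_4^\alpha\subsetneq\cdots\subset\cK$. For $L\geq3$, the largest $r_L$ with $r_L\cK\subset\cB_L^\alpha$ satisfies
\begin{align}\label{eq:leaky}
\frac{1-\alpha}{2}\,\alpha^{(L-1)/2}\ \leq\ 1-r_L\ \leq\ 2\alpha^{\lfloor(L-1)/2\rfloor}.
\end{align}
\end{theorem}

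The proof is in Appendix~\ref{app:leaky}. The exponent is $L/2$ because a narrow ramp must be flattened on both sides, and each layer can reduce the slope by a factor $\alpha$ on only one of them.

\subsection{Bounded and unbounded distortion}

Define the \textit{distortion} at depth $L$ by
\begin{align}
\Delta_L^\sigma:=\inf\{B/A:\ A,B>0,\ A\cB_2\subset\cB_L^\sigma\subset B\cB_2\}.
\end{align}
It ignores any overall rescaling of the class, and \eqref{eq:old} says that it is at most $2$ for the ReLU. \citet[Lemma 2.7 and Remark 4.5]{nakhleh2026} show that it is finite for ten further activations, with bounds that grow linearly in $L$ for ELU, CELU and centered softplus and exponentially for the rest. In particular, $\cB_2^\sigma$ and $\cB_2$ are equivalent for these activations, so using $\cB_2^\sigma$ as the reference ball changes $\Delta_L^\sigma$ by at most a constant factor.

We call $\sigma$ \textit{unimodal} if it is Lipschitz, nonconstant and nondecreasing, $\sigma(0)=0$, and every superlevel set of a version of $\sigma'$ is an interval. This includes convex and concave activations as well as sigmoidal ones such as $\tanh$. Activations of this shape also appear in the depth lower bounds of \cite{lipschitz}.

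\begin{theorem}\label{th:activations}
Let $L\geq2$, and let $\rho$ be the Lipschitz constant of $\sigma$.
\begin{enumerate}
\item[(i)] If $\sigma$ is unimodal, then $\cB_L^\sigma\subset3\rho^{L-1}\cB_2$.
\item[(ii)] For each activation in Table~\ref{tab:activations},
\begin{align}
(1-\beta)\rho^{L-1}\cB_2\subset\cB_L^\sigma\subset3\rho^{L-1}\cB_2,\qquad\text{so that}\qquad\Delta_L^\sigma\leq\frac{3}{1-\beta}.
\end{align}
\item[(iii)] For GELU, SiLU/Swish and Mish, $\Delta_L^\sigma\geq\rho_+^{L-1}$, where $\rho_+:=\sup_{t>0}\sigma'(t)>1$. For the absolute value, $\Delta_L^\sigma\geq2^{L-1}-1$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{l|l|c|c}
\hline
\textbf{Activation}&$\sigma(t)$&$\rho$&$\beta$\\
\hline
Leaky ReLU $(0<\alpha<1)$&$\max\{t,\alpha t\}$&$1$&$\alpha$\\
ELU $(0<\alpha\leq1)$&$t_++\alpha(e^{\min\{t,0\}}-1)$&$1$&$0$\\
CELU $(\alpha>0)$&$t_++\alpha(e^{\min\{t,0\}/\alpha}-1)$&$1$&$0$\\
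Centered softplus&$\log(1+e^t)-\log2$&$1$&$0$\\
SELU $(\alpha>1,\ \lambda>0)$&$\lambda t_++\lambda\alpha(e^{\min\{t,0\}}-1)$&$\lambda\alpha$&$1/\alpha$\\
Bent identity&$t+(\sqrt{1+t^2}-1)/2$&$3/2$&$1/3$\\
\hline
\end{tabular}
\caption{The six monotone activations in Theorem~\ref{th:activations}(ii).}
\label{tab:activations}
\end{table}

The proof is in Appendix~\ref{app:activations}. Part (i) combines the slope-variation functional of \cite{huster2018} with a decomposition of $\sigma$ into clipping maps. The example for the absolute value is the known sawtooth of \cite{telgarsky2016}, in the form with bounded path norm used by \cite{beknazaryan2022}; we include it to complete the classification.

\section{Conclusion, discussion, and open problems}

In the setting of the depth saturation theorem \eqref{eq:old}, the effect of depth is now known exactly. The second hidden layer adds the ramps \eqref{eq:ramps}, and later layers add nothing. Saturation up to a constant factor extends to the monotone ReLU-like activations. Exact saturation at depth three is more special: it fails for every Leaky ReLU, and it fails for the ReLU when the interior of the domain contains one of the points $\pm C/W$.

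Two questions remain. In the second case of Theorem~\ref{th:boxes}, we do not know whether the balls stabilize at some larger depth. For smooth sigmoidal activations, Theorem~\ref{th:activations}(i) bounds the deep classes by the shallow ReLU ball, and we do not know whether a comparable bound holds with $\cB_2^\sigma$ in its place.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lemma:chord}}\label{app:chord}

\begin{proof}
By reflection, it suffices to treat $F=R_{a,b}=h_a-\frac{u(a)}{u(b)}h_b$. Write $P:=P_{[y,z]}$, and set $R_{c,c}:=0$ for $c>-1$, in agreement with this formula. If $c\notin(y,z)$, then $Ph_c=h_c$. If $c=\theta y+(1-\theta)z$ with $0<\theta<1$, then
\begin{align}\label{eq:chordhinge}
Ph_c=\theta h_y+(1-\theta)h_z,\qquad u(c)=\theta u(y)+(1-\theta)u(z).
\end{align}
The first identity holds because both sides vanish on $[-1,y]$, are affine on $[y,z]$, and equal $x-c$ on $[z,1]$.

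If $a=-1$, then $F=u$ and $PF=R_{-1,z}$. If neither knot lies in $(y,z)$, then $PF=F$. Three cases remain, all with $a>-1$.

\paragraph{Only $a$ lies in $(y,z)$.} Here $z\leq b$. Writing $a=\theta y+(1-\theta)z$, we obtain from \eqref{eq:chordhinge} the convex combination
\begin{align}
PR_{a,b}=\theta R_{y,b}+(1-\theta)R_{z,b}.
\end{align}

\paragraph{Only $b$ lies in $(y,z)$.} Here $-1<a\leq y$. Writing $b=\theta y+(1-\theta)z$, we obtain
\begin{align}
PR_{a,b}=h_a-\frac{u(a)}{u(b)}\big(\theta h_y+(1-\theta)h_z\big)
=\frac{\theta u(y)}{u(b)}R_{a,y}+\frac{(1-\theta)u(z)}{u(b)}R_{a,z}.
\end{align}
The two coefficients are nonnegative and sum to one by \eqref{eq:chordhinge}.

\paragraph{Both knots lie in $(y,z)$.} By \eqref{eq:pieces}, both $PR_{a,b}$ and $R_{y,z}$ vanish on $[-1,y]$, are affine on $[y,z]$, and are multiples of $u$ on $[z,1]$. Hence
\begin{align}
PR_{a,b}=\frac{1-u(a)/u(b)}{1-u(y)/u(z)}\,R_{y,z}.
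\end{align}
The coefficient lies in $(0,1)$ because $u(y)/u(z)<u(a)/u(b)<1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:cut}}\label{app:cut}

\begin{proof}
By reflection, it suffices to treat $f\one_{[z,1]}$.

\paragraph{An identity for a single pair.} Let $z\leq a<b\leq1$, and put $\mu:=(b-a)/v(a)\in(0,1]$, so that $S_{a,b}=\mu v$ on $[-1,a]$. Let $\lambda:=S_{a,b}(z)/u(z)=\mu v(z)/u(z)>0$. We claim that
\begin{align}\label{eq:key}
(\lambda u-S_{a,b})\one_{[z,1]}=(\lambda+\mu)R_{z,b}+(1-\mu)R_{a,b}.
\end{align}
The function $\lambda u-S_{a,b}$ vanishes at $z$. Its slope is $\lambda+\mu$ on $[z,a]$, $\lambda+1$ on $[a,b]$, and $\lambda$ on $[b,1]$. The left side of \eqref{eq:key} therefore equals $(\lambda+\mu)h_z+(1-\mu)h_a-h_b$. On the right side, $h_z$ and $h_a$ have these same coefficients. Since $u+v=2$, we have $(\lambda+\mu)u(z)=2\mu$, so the coefficient of $-h_b$ is
\begin{align}
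\frac{(\lambda+\mu)u(z)+(1-\mu)u(a)}{u(b)}=\frac{u(a)+\mu v(a)}{u(b)}=\frac{u(a)+b-a}{u(b)}=1 .
\end{align}
This proves \eqref{eq:key}. In particular, its left side belongs to $(\lambda+1)\cK_0$.

\paragraph{Removing the knots to the left of $z$.} The function $P_{[-1,z]}f$ agrees with $f$ on $[z,1]$. By Lemma~\ref{lemma:chord}, it is an absolutely convex combination of ramps with knots in $\{-1\}\cup[z,1]$. The ramps with a knot at $-1$ are $R_{-1,b}=u$ and $S_{-1,b}=(b-x)_+$. On $[z,1]$, the latter equals $S_{z,b}$ if $b>z$, and it vanishes if $b=z$. Thus $f$ agrees on $[z,1]$ with a function
\begin{align}
g=cu+\sum_ic_iS_i+\sum_jd_jR_j,\qquad|c|+\sum_i|c_i|+\sum_j|d_j|\leq1,
\end{align}
where $S_i$ and $R_j$ are ramps of the indicated types with both knots in $[z,1]$. On $[-1,z]$, each $R_j$ vanishes and each $S_i$ is a positive multiple of $v$. After replacing $f$ by $-f$ if necessary, we may assume $c\geq0$.

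\paragraph{Pairing $u$ with the negative terms.} Let $\lambda_i:=S_i(z)/u(z)$ and $I:=\{i:c_i<0\}$. The equation $g(z)=0$ reads $c+\sum_ic_i\lambda_i=0$. Hence $c=\eta\sum_{i\in I}|c_i|\lambda_i$ for some $\eta\in[0,1]$, and
\begin{align}
g=\eta\sum_{i\in I}|c_i|(\lambda_iu-S_i)+g_0,\qquad
g_0:=(1-\eta)\sum_{i\in I}c_iS_i+\sum_{i\notin I}c_iS_i+\sum_jd_jR_j .
\end{align}
On $[-1,z]$ the function $g_0$ is a multiple of $v$. It vanishes at $z$, where $v$ does not, so it vanishes on all of $[-1,z]$. Therefore
\begin{align}
f\one_{[z,1]}=g\one_{[z,1]}=\eta\sum_{i\in I}|c_i|(\lambda_iu-S_i)\one_{[z,1]}+g_0 .
\end{align}
By \eqref{eq:key}, this is a combination of ramps whose coefficients have absolute sum at most
\begin{align}
\eta\sum_{i\in I}|c_i|(\lambda_i+1)+(1-\eta)\sum_{i\in I}|c_i|+\sum_{i\notin I}|c_i|+\sum_j|d_j|
=c+\sum_i|c_i|+\sum_j|d_j|\leq1 .
\end{align}
Hence $f\one_{[z,1]}\in\cK_0$.
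\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

\begin{proof}
Let $f\in\cK_0$. We show that $f_+\in\cK_0$. This is clear if $f\leq0$ everywhere, so assume that $f$ is positive somewhere. Since $f$ is piecewise affine with finitely many pieces, $\{f<0\}$ has finitely many connected components. The closure $[y,z]$ of a component is a proper subinterval of $[-1,1]$, and at least one of the following holds:
\begin{enumerate}
\item $f(y)=f(z)=0$;
\item $y=-1$, $z<1$ and $f(z)=0$;
\item $y>-1$, $z=1$ and $f(y)=0$.
\end{enumerate}
Setting $f$ to zero on $[y,z]$ produces $P_{[y,z]}f$, $f\one_{[z,1]}$ or $f\one_{[-1,y]}$, respectively. By Lemmas~\ref{lemma:chord} and~\ref{lemma:cut}, the result lies in $\cK_0$. It has the same positive part as $f$ and one fewer negative component. After finitely many steps we obtain $f_+\in\cK_0$.

Thus $\cK_0$ is absolutely convex, contains $\cB_1$, and is closed under positive parts. By induction, $\tB_L\subset\cK_0$ for every $L$. Together with \eqref{eq:easy}, this gives $\tB_L=\cK_0$ for $L\geq3$. Taking closures gives $\cB_L=\cK$.
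\end{proof}

\subsection{Proofs of Propositions~\ref{prop:extreme} and~\ref{prop:dual}}\label{app:structure}

\begin{proof}[Proof of Proposition~\ref{prop:extreme}]
We use two standard facts about Banach spaces \citep[Theorems 3.23 and 3.25]{rudin1991}. A compact convex set is the closed convex hull of its extreme points. If it is also the closed convex hull of a compact set $\mathcal D$, then its extreme points lie in $\mathcal D$.

\paragraph{Every extreme point is a signed ramp.} The set $\mathcal D:=\{\theta F:|\theta|\leq1,\ F\in\cR\}$ is compact. Indeed, any sequence $R_{a_n,b_n}$ has a subsequence along which $a_n\to a$, $b_n\to b$ and $u(a_n)/u(b_n)\to\kappa$. Its uniform limit $h_a-\kappa h_b$ is a ramp or zero if $b>-1$, and is $(1-\kappa)u$ if $b=-1$. The reflected ramps behave in the same way. So every extreme point of $\cK$ has the form $\theta F$, and extremality forces $|\theta|=1$.

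\paragraph{Every signed ramp is extreme.} By symmetry, it suffices to consider $R_{a,b}$. We always write $u$ and $v$ as $R_{-1,1}$ and $S_{-1,1}$, so that a ramp has slope of modulus one exactly between its knots. Starting from $\cK$, pass successively to the sets of maximizers of the three linear functionals
\begin{align}
f\mapsto\frac{f(b)-f(a)}{b-a},\qquad f\mapsto f(-1),\qquad f\mapsto-f(1).
\end{align}
Each resulting set is a nonempty compact face of $\cK$. Its extreme points are extreme in $\cK$, so it is the closed convex hull of the signed ramps that it contains.

The first maximum is $1$. The signed ramps attaining it are $R_{a',b'}$ and $-S_{a',b'}$ with $[a',b']\supset[a,b]$. The second maximum is $0$, and it excludes the functions $-S_{a',b'}$. Finally, $R_{a',b'}(1)=2(1-u(a')/u(b'))$ is minimized over the remaining ramps only by $R_{a,b}$. The last face is therefore $\{R_{a,b}\}$, and $R_{a,b}$ is extreme.
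\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Direct computation gives $Th_a=\delta_a-\frac12u(a)\delta_1$ for all $a\in[-1,1]$. By linearity and reflection,
\begin{align}\label{eq:Tramp}
TR_{a,b}=\delta_a-\frac{1+a}{1+b}\,\delta_b,\qquad TS_{a,b}=\delta_b-\frac{1-b}{1-a}\,\delta_a .
\end{align}
Thus \eqref{eq:test} says exactly that $|\int\phi\,d(TF)|\leq1$ for every ramp $F$.

\paragraph{Inverting $T$.} Let $G(a,x):=\frac12(1-ax+|x-a|)$. This symmetric kernel equals $\frac12u(a)v(x)$ for $x\leq a$ and $\frac12v(a)u(x)$ for $x\geq a$, so $TG(a,\cdot)=\delta_a$. For a finite signed measure $m$ on $[-1,1]$, put $Gm:=\int G(a,\cdot)\,dm(a)$. Then $TGm=m$, by Fubini's theorem in the interior and dominated convergence at the endpoints. The operator $T$ is injective: if $Tf=0$, then $f=Au+Bv$ is affine and $Tf=A\delta_{-1}+B\delta_1$. Hence $f=GTf$ whenever $Tf$ is defined.

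\paragraph{The two inequalities.} Let $f\in\cK$ be the uniform limit of $f_n\in\cK_0$. By \eqref{eq:Tramp}, $\|Tf_n\|_{\TV}\leq2$, so a subsequence of $Tf_n$ converges weak* to some $m$. Since $G$ is continuous, $f=Gm$, and so $Tf=m$. It follows that $\int\phi\,d(Tf)\leq1$ for every $\phi$ satisfying \eqref{eq:test}.

Suppose instead that $f\notin\cK$. The Hahn--Banach theorem gives a finite signed measure $\nu$ with $\int f\,d\nu>1$ and $|\int F\,d\nu|\leq1$ for all ramps $F$. The continuous function $\phi:=G\nu$ satisfies $\int\phi\,d(Tg)=\int g\,d\nu$ whenever $Tg$ is defined, by Fubini's theorem. So $\phi$ satisfies \eqref{eq:test} and $\int\phi\,d(Tf)>1$.

The supremum in \eqref{eq:dual} is therefore at most one exactly when $f\in\cK=\cB_L$. Homogeneity completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:representer}}\label{app:representer}

\begin{proof}
Let $P_X$ be the composition of the operators $P_{[y,z]}$ over all pairs of consecutive points of $X$. By Lemma~\ref{lemma:chord}, $P_X\cK_0\subset\aconv(\cR_X)$. The operator $P_X$ is continuous and $\aconv(\cR_X)$ is closed, so Theorem~\ref{th:main} gives $P_X\cB_L\subset\aconv(\cR_X)$. Every $f\in\cV_L$ thus agrees on $X$ with some $\sum_Fc_FF$ for which $\|c\|_1\leq\|f\|_{\cV_L}$. Conversely, $\|\sum_Fc_FF\|_{\cV_L}\leq\|c\|_1$. Hence the two infima agree, and solutions of \eqref{eq:lasso} give solutions of \eqref{eq:fit}.

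The objective in \eqref{eq:lasso} is lower semicontinuous and coercive, so it has a minimizer. Take one, $c$, with smallest support. If the support had more than $N$ elements, there would be a nonzero vector $e$ supported in it with $\sum_Fe_FF(x_i)=0$ for all $i$. The function $t\mapsto\|c+te\|_1$ is affine around zero until a coordinate vanishes, and by optimality it is constant there. Moving $t$ until a coordinate vanishes gives a minimizer with smaller support, a contradiction.

By \eqref{eq:network} and its reflection, $N$ ramps need $N$ second-layer neurons. The first layer needs $u$, $v$, and one further neuron per ramp. Later layers copy the ramps.
\end{proof}

\subsection{Proof of Theorem~\ref{th:boxes}}\label{app:boxes}

\begin{proof}
We begin with two observations. First, the classes on a compact subset $\Omega'\subset\Omega$ are the restrictions of the classes on $\Omega$. This is immediate for $\tB_L$, and it follows for $\cB_L$ by compactness. Second, if $m$ is continuous and positive and $\psi$ is a homeomorphism, then $g\mapsto m\cdot(g\circ\psi)$ is a linear homeomorphism that commutes with positive parts. If it carries one base dictionary onto another, it does the same for the classes at every depth.

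Taking $m=C$ and $\psi(x)=Wx/C$, we may assume $W=C=1$. Also $\cB_3\subset\cB_4$ always holds, since $(f_+)_+=f_+$.

\paragraph{Neither of $\pm1$ is interior.} If $\Omega\subset[-1,1]$, restrict Theorem~\ref{th:main}. If $\Omega\subset[1,\infty)$, the identity $wx+b=x(w+b/x)$ shows that $m(x)=x$ and $\psi(x)=1/x$ reduce the claim to a subinterval of $(0,1]$. The case $\Omega\subset(-\infty,-1]$ follows by reflection.

\paragraph{A depth-four function in the remaining case.} By reflection, assume that $1$ is interior to $\Omega$. Near $x=1$, take $m=u$ and use the coordinate $t=v(x)/u(x)$. Since $\cB_1=\aconv\{u,v\}$, the base dictionary becomes $\{t\mapsto wt+b:|w|+|b|\leq1\}$. It suffices to show that $\cB_3\neq\cB_4$ for this dictionary on $[-3\delta,3\delta]$, for every $\delta>0$. Let
\begin{align}
F(t):=\Big(\delta-\big(t_++(-t)_+-\delta\big)_+\Big)_+ .
\end{align}
The constant $1$ belongs to every class, so $F\in(2+2\delta)\cB_4$. We have $F=\delta$ on $[-\delta,\delta]$ and $F=0$ for $|t|\geq2\delta$.

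Suppose that $F\in(2+2\delta)\cB_3$. On the finite set $Y:=\{0,\pm\delta,\pm2\delta,3\delta\}$, the classes $\tB_L$ are closed, because the convex hull of a compact subset of $\R^Y$ is compact. So $F$ agrees on $Y$ with a finite network
\begin{align}
f=\sum_jc_j(g_j)_+,\qquad g_j=\sum_kc_{jk}(e_{jk})_+,\qquad e_{jk}(t)=w_{jk}t+b_{jk},
\end{align}
in which all $c_j$, $c_{jk}$ and $e_{jk}$ are nonzero and
\begin{align}\label{eq:budget}
\sum_{j,k}|c_jc_{jk}|\,(|w_{jk}|+|b_{jk}|)\leq2+2\delta .
\end{align}

\paragraph{Every path must use its full budget.} Define
\begin{align}
\begin{aligned}
\ell_1(g)&:=\frac{g(\delta)-g(2\delta)}{\delta},&\qquad
\ell_2(g)&:=\frac{g(-\delta)-g(-2\delta)}{\delta},\\
\ell_3(g)&:=g(\delta)-\tfrac12g(2\delta),&
\ell_4(g)&:=g(-\delta)-\tfrac12g(-2\delta).
\end{aligned}
\end{align}
Their values are $-w,\,w,\,b/2,\,b/2$ on $wt+b$, and $1,\,1,\,\delta,\,\delta$ on $F$. Each $\ell_i$ is a difference of positive multiples of two point evaluations. Since the ReLU is homogeneous, nondecreasing and $1$-Lipschitz, we can write $\ell_i(g_+)=\theta_i(g)\ell_i(g)$ with $\theta_i(g)\in[0,1]$. We can choose these factors so that $\theta_i(g)=1$ if and only if $g\geq0$ at both points.

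For a path $(j,k)$, put $\Theta_i:=\theta_i(g_j)\theta_i(e_{jk})$, suppressing the path in the notation. Then
\begin{align}
2+2\delta=\sum_{i=1}^4\ell_i(f)=\sum_{j,k}c_jc_{jk}\Big((\Theta_2-\Theta_1)w_{jk}+\frac{\Theta_3+\Theta_4}{2}\,b_{jk}\Big).
\end{align}
Each summand is at most the corresponding summand of \eqref{eq:budget}, so equality holds for every path. There are three possibilities.
\begin{enumerate}
\item If $b_{jk}\neq0$, equality requires $\Theta_3=\Theta_4=1$. Then $g_j$ and $e_{jk}$ are nonnegative at $\pm\delta$ and $\pm2\delta$, so $\Theta_1=\Theta_2=1$. Equality now forces $w_{jk}=0$, and the neuron is constant.
\item If $b_{jk}=0$ and $w_{jk}>0$, then $\Theta_2=0$, and equality forces $c_jc_{jk}<0$.
\item If $b_{jk}=0$ and $w_{jk}<0$, the neuron vanishes for $t\geq0$.
\end{enumerate}
Hence $\sgn(c_j)g_j$ is affine and nonincreasing on $[0,3\delta]$. Each term $c_j(g_j)_+$ is therefore nonincreasing there, and is either convex or concave.

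\paragraph{The contradiction.} We have $f(0)=f(\delta)$ and $f(2\delta)=f(3\delta)$. By monotonicity, each term satisfies both equalities. The first makes a convex nonincreasing term constant on $[0,3\delta]$, and the second does the same for a concave one. Thus $f(\delta)=f(2\delta)$, which contradicts $F(\delta)=\delta$ and $F(2\delta)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:leaky}}\label{app:leaky}

\begin{proof}
By Theorem~\ref{th:main}, $\cK$ is closed under positive parts. Since $\tau_\alpha\circ f=\alpha f+(1-\alpha)f_+$, induction gives $\cB_L^\alpha\subset\cK$. Since $u,v\geq0$, we have $\cB_1\subset\cB_2^\alpha$, and induction gives $\cB_L^\alpha\subset\cB_{L+1}^\alpha$.

\paragraph{Upper bound on $1-r_L$.} The $k$-fold composition of $\tau_\alpha$ is $\tau_\beta$ with $\beta=\alpha^k$. We apply to it the identity
\begin{align}
t_+=\frac{\tau_\beta(t)+\beta\,\tau_\beta(-t)}{1-\beta^2},
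\end{align}
which \cite{nakhleh2026} use one layer at a time. It shows that
\begin{align}\label{eq:simulate}
f\in\cB_L^\alpha\quad\Longrightarrow\quad(1-\alpha^k)f_+\in\cB_{L+k}^\alpha .
\end{align}
Two applications give $(1-\alpha^j)(1-\alpha^k)\cB_3\subset\cB_{1+j+k}^\alpha$. Since $\cB_3=\cK$, taking $j=k=\lfloor(L-1)/2\rfloor$ proves the upper bound in \eqref{eq:leaky}.

\paragraph{Lower bound on $1-r_L$.} Fix $0<h<2/3$, and put $x_i:=(i-\frac32)h$ for $i=0,1,2,3$. Define
\begin{align}
d_i(f):=\frac{f(x_i)-f(x_{i-1})}{h}\quad(i=1,2,3),\qquad\Lambda_{p,q}:=d_2-p\,d_1-q\,d_3 .
\end{align}
We claim that, for all $L\geq1$ and all $0\leq p,q\leq(1-\alpha)/4$,
\begin{align}\label{eq:claim}
\Lambda_{p,q}(f)\leq1-2\sqrt{pq}\ \alpha^{(L-1)/2}\qquad(f\in\cB_L^\alpha).
\end{align}
For $L=1$, the left side is at most $1-p-q\leq1-2\sqrt{pq}$. Assume \eqref{eq:claim} at depth $L$. At depth $L+1$, it suffices to check $f=\pm\tau_\alpha\circ g$ with $g\in\cB_L^\alpha$. The classes are invariant under reflection, and $\Lambda_{p,q}(-f)=\Lambda_{q,p}(f(-\,\cdot))$, so we need only treat $f=\tau_\alpha\circ g$.

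Choose $\theta_0,\theta_2\in\{\alpha,1\}$ with $f(x_0)=\theta_0g(x_0)$ and $f(x_2)=\theta_2g(x_2)$. Since $f\geq\theta_0g$ and $f\geq\theta_2g$ everywhere,
\begin{align}
d_1(f)\geq\theta_0d_1(g),\qquad d_2(f)\leq\theta_2d_2(g),\qquad d_3(f)\geq\theta_2d_3(g).
\end{align}
If $\theta_2=1$, the induction hypothesis gives
\begin{align}
\Lambda_{p,q}(f)\leq\Lambda_{\theta_0p,q}(g)\leq1-2\sqrt{pq}\ \alpha^{L/2}.
\end{align}
If $\theta_2=\alpha$, then, because $g$ is $1$-Lipschitz,
\begin{align}
\Lambda_{p,q}(f)\leq\alpha+p+q\leq1-\frac{1-\alpha}{2}\leq1-2\sqrt{pq}.
\end{align}
This proves \eqref{eq:claim}. The ramp $R_{x_1,x_2}$ has $d_1=0$, $d_2=1$ and $d_3=h/(1+h/2)$. Apply \eqref{eq:claim} to $r_LR_{x_1,x_2}$ with $p=q=(1-\alpha)/4$, and let $h\downarrow0$. This gives the lower bound in \eqref{eq:leaky}.

\paragraph{Strict growth.} If $\cB_L^\alpha=\cB_{L+1}^\alpha$ for some $L$, the recursion makes all later balls equal, so the sequence $r_L$ is eventually constant. By \eqref{eq:leaky}, however, it stays below one and tends to one.
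\end{proof}

\subsection{Proof of Theorem~\ref{th:activations}}\label{app:activations}

\begin{proof}
For $c>0$ we have $\sigma_s(ct)=c\,\sigma_{cs}(t)$. By induction, $\cB_L^\sigma=\rho^{L-1}\cB_L^{\sigma/\rho}$. In parts (i) and (ii) we therefore replace $\sigma$ by $\sigma/\rho$ and assume $\rho=1$.

\paragraph{Clipping does not increase slope variation.} For a continuous piecewise affine $f$ with successive slopes $s_1,\dots,s_n$, let $V(f)$ be the sum of the absolute differences of consecutive entries of $(0,s_1,\dots,s_n,0)$. This is a seminorm, and it is unchanged when a piece is subdivided. We recall why $V(\max\{f,c\})\leq V(f)$ for every $c\in\R$ (\cite{huster2018}).

Deleting entries of a sequence never increases its variation. Setting $f$ equal to $c$ on a component of $\{f<c\}$ replaces a block of slopes by zero. If the component contains $-1$ or $1$, the block is adjacent to a terminal zero and can simply be deleted. Otherwise, the block starts with a negative entry and ends with a positive one. We can then insert a zero into it without changing the variation, and delete the rest of the block. This proves the inequality, and the one for $\min\{f,c\}$ follows by changing signs.

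For an interval $I\subset\R$, let $\chi_I(t):=\int_0^t\one_I$. Up to an additive constant, $\chi_I$ clips $t$ to $I$. Hence $V(\chi_I\circ f)\leq V(f)$, and also $|\chi_I(t)|\leq|t|$. Let $\cC$ be the closure of the set of continuous piecewise affine $f$ with $V(f)\leq2$ and $|f(0)|\leq1$. Then $\cC$ is absolutely convex, contains $\cB_1$, and is invariant under every map $f\mapsto\chi_I\circ f$.

\paragraph{Part (i).} Each $\sigma_s$ is unimodal with $0\leq\sigma_s'\leq1$. The sets $I_k:=\{\sigma_s'>k/n\}$ are intervals, and $\frac1n\sum_{k=0}^{n-1}\one_{I_k}$ is within $1/n$ of $\sigma_s'$. So $\sigma_s$ is a locally uniform limit of averages of maps $\chi_I$, and composition with $\sigma_s$ preserves $\cC$. By induction, $\cB_L^\sigma\subset\cC$ for all $L$.

It remains to show that $\cC\subset3\cB_2$. Let $f$ be piecewise affine with $V(f)\leq2$ and $|f(0)|\leq1$. Its slopes have modulus at most one, so $f(0)+f'(0^+)x\in\cB_1\subset\cB_2$. The remainder of $f$ is a combination of the functions $(x-a)_+$ with $a>0$ and $(a-x)_+$ with $a\leq0$. The coefficients are the slope changes of $f$, whose absolute sum is at most $2$. Hence $f\in3\cB_2$.

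\paragraph{Part (ii).} Five of the activations in Table~\ref{tab:activations} are convex and nondecreasing. The derivative of SELU is positive, increases on $(-\infty,0)$, and then drops to a constant. So all six are unimodal, and (i) gives the upper inclusion.

After normalization, the five convex activations satisfy $\sigma_s\to\tau_\beta$ as $s\to\infty$, and SELU satisfies $\sigma_s(t)\to-\tau_\beta(-t)$ as $s\to0$. These limits are locally uniform. Since the classes are closed and symmetric, $\tau_\beta\circ f\in\cB_{L+1}^\sigma$ whenever $f\in\cB_L^\sigma$. Hence $\cB_L^\sigma\supset\cB_L^\beta\supset\cB_2^\beta\supset(1-\beta)\cB_2$. The last step is \eqref{eq:simulate}, which is also valid for slope zero.

\paragraph{Part (iii).} All four activations satisfy $|\sigma(t)|\leq|t|$, so the functions in $\cB_L^\sigma$ are bounded by $2$. Since $u\in\cB_2$ has uniform norm $2$, the inclusion $A\cB_2\subset\cB_L^\sigma$ forces $A\leq1$. It therefore suffices to bound $B$ from below. Note also that $\sigma_s(1)\to1$ as $s\to\infty$, so the constant $1$ belongs to every $\cB_L^\sigma$.

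GELU, SiLU/Swish and Mish have the form $\sigma(t)=t\,\omega(t)$, where $\omega$ is the standard normal distribution function, $1/(1+e^{-t})$ or $\tanh\log(1+e^t)$. In each case $\sigma(t)-t$ is negative for $t>0$ and tends to zero at infinity, so $\rho_+>1$. Let $m_L$ be the supremum of $f'(0)$ over smooth $f\in\cB_L^\sigma$ with $f(0)=0$; thus $m_1=1$. Given such an $f$, a point $t_0>0$ and $0<\eta<1$, put
\begin{align}
g:=\sigma_{t_0/\eta}\circ\big((1-\eta)f+\eta\big)\in\cB_{L+1}^\sigma .
\end{align}
Then $|g(0)|\leq\eta$, so $(g-g(0))/(1+\eta)\in\cB_{L+1}^\sigma$. This function vanishes at zero and has derivative $\frac{1-\eta}{1+\eta}\sigma'(t_0)f'(0)$ there. Letting $\eta\downarrow0$ and optimizing over $t_0$ and $f$ gives $m_{L+1}\geq\rho_+m_L$. Functions in $B\cB_2$ are $B$-Lipschitz, so $B\geq\rho_+^{L-1}$.

For the absolute value, let $f_1(x):=x$ and $f_{k+1}:=|f_k-2^{-k}|$. By induction, $f_L\in(2-2^{1-L})\cB_L^\sigma\subset2\cB_L^\sigma$. On $[0,1]$, the function $f_L$ has $2^{L-1}$ affine pieces with alternating slopes $\pm1$, each with range $[0,2^{1-L}]$. Hence $B\geq\frac12\|D^2f_L\|_{\TV}\geq2^{L-1}-1$.
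\end{proof}

\end{document}
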